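# Recovering the Error-Free Model from the Fluctuations of Federated Learning over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the central node of a federated learning system averages only the updates that survive a packet erasure channel, the global parameter fluctuates forever. We ask how many rounds of these fluctuations determine the error-free global parameter exactly, if one sees the averages and the packet counts but not which devices were erased. For $N$ devices with random $k$-bit local parameters, the answer changes abruptly when $k$ crosses the entropy of the erasure pattern. Below this threshold the number of rounds is exponential in $N$. We find the exponent, which is not monotone in $k$. At and above the threshold, polynomially many rounds expose every local parameter. Near the threshold we determine this number up to a factor $1+o(1)$. It has order $N^{3/2}$ at the threshold and is $O(N\log N)$ a constant factor above it.

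## I. Introduction

Low-power devices often take part in federated learning (FL) through short packets, some of which are lost. Shirvanimoghaddam *et al.* [1] model each uplink as an erasure channel and compare two aggregation rules. A central node (CN) that stores and reuses each device's last update reaches the error-free model. A CN that averages only the fresh updates does not: its global parameter keeps fluctuating according to the probability mass function in [1, Eq. (7)]. That function, however, is built from the local parameters. Its samples may determine the error-free model even though they never approach it.

Earlier work gives the observer more information or needs much longer parameters. Arjevani *et al.* [2] recover an exact average from $\tilde O(N^2)$ unlabelled samples, each of which is an individual update. Aggregates expose individual models when the participants are known [3], or when participation statistics are available [4]. Uniqueness of binary matrix factorization [5], which builds on [6], applies to affinely independent parameters and hence needs dimension at least $N-1$.

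The closest problem is the hidden subset sum problem of cryptography. Its lattice attacks [7], [8] assume numbers with many more than $N$ bits, and were applied to gradient inversion in [9]. In the other direction, modular subset sums of short random numbers are nearly uniform [10], [11]. Transitions at about $N$ bits are also known for subset sum and partitioning problems in which the numbers are given [10], [12]. To our knowledge, these works do not determine how many observations are needed when both the numbers and the subsets are hidden.

We study this number at the scale $k=\Theta(N)$, where the transition occurs. Section II states the model, Section III gives the theorems, and Section IV discusses them. Section V concludes, and the appendices contain the main proofs.

## II. System Model

We use the model of [1] with equal dataset sizes. Each packet is erased independently with probability $\epsilon\in(0,1/2]$. As in the derivation of [1, Eq. (7)], device $i$ trains to convergence and sends the same local parameter $w_i$ in every round.

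A packet has $k$ bits, with $k/d$ bits for each of $d$ coordinates. In units of the quantization step,
$$w_i\in\mathcal W=\{0,\dots,M-1\}^d,\qquad M=2^{k/d},\qquad q=|\mathcal W|=2^k.$$
The $w_i$ are independent and uniform on $\mathcal W$, and independent of the erasures. We fix $\epsilon$ and $d$ and let $N\to\infty$. The abbreviation "whp" means with probability tending to one. Logarithms are binary, $h$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary relative entropy. For $u\in\mathbb R^N$, write $u\cdot w=\sum_i u_iw_i$.

### A. Aggregation with and without communication errors

Without errors, the CN obtains $\bar w=\frac1N\sum_iw_i$. With errors, let $b^{(t)}\in\{0,1\}^N$ mark the packets received in round $t$, and let $K_t$ be their number. If $K_t>0$, the memoryless CN forms
$$w^{(t)}=Y_t/K_t,\qquad Y_t=b^{(t)}\cdot w.$$
Given $K_t=K$, the pattern $b^{(t)}$ is uniform on the set $\Omega_K$ of binary vectors of weight $K$. Put $n_K=\binom NK$.

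### B. Recovery from the aggregated parameters

An observer sees $(K_t,Y_t)$ for $t\le T$ and has unlimited memory and computation. Let $T_{\rm glob}$ be the least $T$ for which some observer outputs $\bar w$ exactly with probability at least $3/4$. Define $T_{\rm loc}$ in the same way for the multiset $\{w_1,\dots,w_N\}$. Clearly $T_{\rm glob}\le T_{\rm loc}$.

## III. Performance Analysis of Recovery in the Presence of Communication Errors

Two elementary bounds are used repeatedly.

**Lemma 1.**

(i) *If $u_1,\dots,u_r\in\mathbb R^N$ are linearly independent, then $\Pr\{u_a\cdot w=z_a\text{ for all }a\}\le q^{-r}$ for any $z_1,\dots,z_r$.*

(ii) *If $\gamma N\le K\le(1-\gamma)N$, a uniform element of $\Omega_K$ takes prescribed values on $r$ given coordinates with probability at most $2^{-c_0r}$, where $c_0>0$ depends only on $\gamma$.*

*Proof.* For (i), choose $r$ coordinates on which the $u_a$ form an invertible matrix, and condition on the other $w_i$. For (ii), expose $\lceil\gamma r/2\rceil$ of the given coordinates in turn. Each matches with conditional probability at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. ∎

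### A. Recovery with long packets

A sum $Y_t$ has about $k$ bits, while the unknown pattern has entropy $\log n_{K_t}$. Define the surplus and its mean positive part by
$$\Delta_K=k-\log n_K,\qquad \mathcal I=\mathbb E\max\{\Delta_{K_1},0\}.$$

**Theorem 1.** *Let $\epsilon<1/2$ and $Nh(\epsilon)-O(\sqrt N)\le k=O(N)$. For every $\delta>0$ there is a constant $C$ such that, for large $N$,*
$$(1-\delta)\frac{Nk}{\mathcal I}\le T_{\rm loc}\le\max\Big\{(1+\delta)\frac{Nk}{\mathcal I},\ CN\log N\Big\}.$$
*In particular, $T_{\rm loc}\sim Nk/\mathcal I$ if also $k-Nh(\epsilon)=o(N/\log N)$.*

*Proof.* See Appendix A. ∎

Near the threshold, therefore, the local parameters become identifiable as soon as the accumulated surplus reaches their total length $Nk$. For $\sqrt N\ll k-Nh(\epsilon)\ll N/\log N$, this gives
$$T_{\rm loc}\sim\frac{Nk}{k-Nh(\epsilon)}.$$
To describe the critical window, let $V=\epsilon(1-\epsilon)\log^2\frac{1-\epsilon}{\epsilon}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $k=Nh(\epsilon)+x\sqrt{NV}+o(\sqrt N)$, then
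$$T_{\rm loc}\sim\frac{h(\epsilon)\,N^{3/2}}{\sqrt V\,\big(\varphi(x)+x\Phi(x)\big)}.\tag{1}$$

### B. Recovery with short packets

**Theorem 2.** *Let $\epsilon\le1/2$ and $k/N\to\beta\in(0,h(\epsilon))$. Define $\alpha\in(0,\epsilon)$ by $h(\alpha)=\beta$. Then*
$$\lim_{N\to\infty}\frac{\log T_{\rm glob}}N=E(\beta):=\min\Big\{\frac{2\beta}d,\ D(\alpha\|\epsilon)\Big\}.$$
*The same limit holds for $T_{\rm loc}$ when $D(\alpha\|\epsilon)\le2\beta/d$.*

*Moreover, there is $c>0$ with the following property. For fixed $\delta>0$, large $N$, and $N\le T\le2^{(E(\beta)-\delta)N}$, every estimator $\hat w$ satisfies*
$$\Pr\Big\{\|\hat w-\bar w\|\ge\frac{cM}{\sqrt{NT}}\Big\}\ge\frac13.\tag{2}$$

*Proof.* See Appendix B. ∎

The time average $\frac1{(1-\epsilon)NT}\sum_tY_t$ is unbiased for $\bar w$ and has variance at most $M^2/(NT)$ per coordinate. By (2), it is optimal up to a constant factor throughout that range of $T$.

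## IV. Results and Discussion

The two terms of $E(\beta)$ correspond to two strategies. One averages over time and rounds. The other waits for rounds with slightly fewer than $\alpha N$ erasures and reconstructs every local parameter from them. No other strategy has a better exponent. In particular, waiting for a round without erasures, which has exponent $\log\frac1{1-\epsilon}$, is always exponentially slower.

For $\epsilon=1/2$ and $d=1$, the exponent is $\min\{2\beta,1-\beta\}$, so the hardest packet length is $N/3$. Table I evaluates the formula at a lower erasure probability, where waiting for a perfect round has exponent $0.152$.

**Table I.** The exponent for $\epsilon=0.1$ and $d=2$. The threshold is $\beta=0.469$.

| $\beta$ | 0.045 | 0.081 | 0.141 | 0.286 | 0.402 |
|---|---|---|---|---|---|
| $E(\beta)$ | 0.045 | 0.081 | 0.074 | 0.024 | 0.003 |

The lower bound also covers adaptive CNs. For the losses $\frac12\|x-w_i\|^2$, a gradient step from a broadcast point $x$ returns $(1-\eta)x+\eta w_i$. A CN that sees only averages and counts is then an observer in our sense, however it chooses $x$. Its error cannot decay faster than $T^{-1/2}$ for exponentially many rounds, even at condition number one. Thus the polynomial-cost exact recovery of [2] does not survive aggregation.

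Our results have three limitations. For fixed $\beta>h(\epsilon)$, the bounds of Theorem 1 differ by a factor of order $\log N$. The lower bound of that theorem concerns $T_{\rm loc}$ only. Finally, reconstruction uses exhaustive search, and we make no claim about efficient algorithms.

## V. Conclusions

The fluctuations of memoryless FL determine the error-free model, at a cost governed by the packet length relative to the entropy of the erasure pattern. Below that entropy, exact recovery takes exponentially many rounds, with the exponent given by Theorem 2. From that entropy upward, polynomially many rounds reveal every local parameter.

## Appendix A: Proof of Theorem 1

Fix small $\gamma,\delta>0$ with $\gamma N\le k\le N/\gamma$. Call $K$ *admissible* if
$$\gamma N\le K\le(1-\gamma)N,\qquad K\ne N/2,\qquad\Delta_K\ge N^{1/4}.$$
Fix an integer $\ell$ with
$$(1-\delta)(\ell+2/c_0)\le\ell-2.\tag{3}$$
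Constants may depend on $\gamma,\delta,d$, and $N$ is large.

### A. Typical local parameters

**Lemma 2.** *There are $\tau,c_1\in(0,1)$ and $C$ such that whp the following hold.*

(P1) *No nonzero $u\in\mathbb Z^N$ with $\|u\|_1\le2\tau N$ has $u\cdot w=0$.*

(P2) *For each admissible $K$, at most a fraction $N^22^{-\Delta_K}$ of the $b\in\Omega_K$ share the sum $b\cdot w$ with another element of $\Omega_K$.*

(P3) *Let $K$ be admissible, $l\in\{2,\ell\}$, and $z_1,\dots,z_l\in\mathbb Z^d$. Let $X$ be the set of $x$ for which there are $b_1,\dots,b_l\in\Omega_K\cup\Omega_{N-K}$, at pairwise Hamming distances greater than $\tau N$, with $b_a\cdot w=x+z_a$ for all $a$. Then*
$$|X|\le Cn_K\big(2^{-(l-1)\Delta_K}+2^{-c_1N}\big).$$

*Proof.* For small $\tau$, (P1) concerns at most $2^{\gamma N/2}$ vectors, so it follows from Lemma 1(i). The fraction in (P2) has mean at most $n_K/q=2^{-\Delta_K}$, so Markov's inequality and a union bound apply.

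For (P3), put $\Omega=\Omega_K\cup\Omega_{N-K}$. Let $W\subset\mathbb R^N$ be a subspace of dimension $\nu\le\tau'N$, where $\tau'$ is a sufficiently small constant. Fix an information set $I$ of $W$, meaning $\nu$ coordinates that determine its elements.

*Step 1: special tuples.* For $2\le j<l$, call $(b_1,\dots,b_j)\in\Omega^j$ *special* if it is linearly independent modulo $W$ and
$$v+\sum_a\kappa_ab_a\in\{0,1\}^N$$
for some $v\in W$ and nonzero reals $\kappa_1,\dots,\kappa_j$. We count these tuples by the method of Odlyzko [6].

Give each $b_a$ independent Bernoulli coordinates with mean $K/N$ or $1-K/N$. Conditioning on the exact weights costs a factor at most $(N+1)^j$. For a special tuple, $I$ extends by $j$ coordinates to an information set of $W+\mathrm{span}(b_a)$. There are at most $N^j2^{\nu+j}$ choices of this set and of the values of the binary combination on it. Exposing the $b_a$ on the set then determines $v$ and the $\kappa_a$.

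The set $\{0,\kappa_1,\kappa_2,\kappa_1+\kappa_2\}$ has at least three elements. Each remaining coordinate of the combination is therefore binary with probability at most $1-\gamma^2$, independently. The number of special tuples is at most
$$(2n_K)^j(N+1)^{2j}2^{\nu+j}(1-\gamma^2)^{N-\nu-j}\le n_K^j2^{-c_1N}$$
for small $\tau'$ and $c_1$.

*Step 2: there are few realized chains.* A *move at $W$* consists of a set $A\subseteq\{1,\dots,l\}$ and vectors $(b_a)_{a\in A}$ in $\Omega$ that are independent modulo $W$, where either $|A|=l$ or the vectors form a special tuple. A *chain* is a sequence of moves that starts at $W=\{0\}$ and enlarges $W$ by the span of each move. These definitions do not involve $w$.

Call a chain *realized* if $b_a\cdot w-z_a$ is constant within each move. A move imposes $|A|-1$ linear constraints, independent of all earlier ones. By Step 1 and $n_K\le q$, the sum of $q^{-(|A|-1)}$ over the moves at any $W$ is at most
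$$B=2^ln_K\big(2^{-(l-1)\Delta_K}+2^{-c_1N}\big).$$
By Lemma 1(i), the expected number of realized chains of length $R=\lfloor\tau'N/l\rfloor$ is at most $B^R$.

We may assume $z_1=0$ and $\|z_a\|_\infty\le NM$, which leaves $2^{O(N)}$ choices of $(K,z)$. Since $R=\Theta(N)$, whp every choice has at most $(CB)^R$ realized chains, for a large constant $C$.

*Step 3: a large $X$ gives many chains.* Choose one witnessing tuple for each $x\in X$, and fix $W$. If the tuple is independent modulo $W$, it is a move. Otherwise, take a minimal dependent subfamily. If that subfamily has at least three members, deleting one leaves a special tuple, which is again a move. Two cases remain.

- Some $b_a$ lies in $W$. Since $W$ has at most $2^\nu$ binary vectors, this accounts for at most $l2^\nu$ values of $x$.
- We have $b_a=\kappa b_{a'}+v$ with $v\in W$ and $b_{a'}\notin W$. The values of $b_a,b_{a'}$ on $I$ and one more coordinate determine $(\kappa,v)$, so there are at most $N4^{\nu+1}$ such pairs. If $\kappa\ne1$, the equation $x+z_a=\kappa(x+z_{a'})+v\cdot w$ determines $x$. If $\kappa=1$, then $v$ prescribes more than $\tau N$ coordinates of $b_a$, which leaves at most $2n_K2^{-c_0\tau N}$ values of $x$.

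Sum over $a,a'$ and use $n_K\ge2^{c_0N}$, which follows from Lemma 1(ii). For small $\tau'$ and $c_1$, the two cases account for at most $n_K2^{-c_1N}$ values of $x$.

A realized move determines its $x$. Hence every realized chain shorter than $R$ has at least $|X|-n_K2^{-c_1N}$ realized extensions. Step 2 now gives $|X|\le CB+n_K2^{-c_1N}$. ∎

### B. Competing candidates

Fix $w$ satisfying (P1)–(P3). For a candidate $w'\in\mathcal W^N$, let $\rho_K(w')$ be the fraction of $b\in\Omega_K$ such that $b\cdot w=b'\cdot w'$ for some $b'\in\Omega_K$. This is the probability that $w'$ is consistent with a round of count $K$.

Discard the $b$ with shared sums, and choose one $b'$ for each remaining $b$. By (P2), we obtain a set $A'\subset\Omega_K$ of density at least $\rho_K(w')-N^22^{-\Delta_K}$ and a map $\psi:A'\to\Omega_K$ such that
$$\psi(b')\cdot w=b'\cdot w',\quad\text{with distinct values for distinct }b'\in A'.\tag{4}$$
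Put $c_2=c_1/(2\ell+4/c_0)$ and $S_K=\min\{(1-\delta)\Delta_K,\ c_2N\}$.

**Lemma 3.** *For an integer $s\ge1$, let $\mathcal C_s$ be the set of candidates with $\rho_K(w')\ge2^{-s}$ for some admissible $K$ satisfying $s\le S_K$. Then $|\mathcal C_s|\le2^{CsN\log N}$.*

*Proof.* Take $m=\lceil2s/c_0\rceil+m_0$, with the constant $m_0$ large enough that $\ell(m+1)2^{-c_0m}\le2^{-s-2}$. We claim that every set $J$ of $m$ indices yields a relation
$$u'\cdot w'=u\cdot w,\tag{5}$$
where $u'\in\{0,\pm1\}^N$ is nonzero and supported on $J$, and $u\in\{0,\pm1\}^N$ has $O(s)$ nonzero entries.

The density of $A'$ is at least $2^{-s-1}$. Partition $\Omega_K$ into fibres according to the coordinates outside $J$. By Lemma 1(ii), there are at most $(m+1)2^{-c_0m}n_K$ fibres. Choose a fibre with probability proportional to its size, and draw $\ell$ independent uniform elements from it.

If the fibre has $f$ elements, of which $f'$ lie in $A'$, the draws are distinct elements of $A'$ with probability at least $((f'-\ell)_+/f)^\ell$. By Jensen's inequality, the overall probability is at least $2^{-\ell(s+2)}$.

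Average over the patterns on $J$ of each weight, and use $\sum_j\binom mj=2^m$. We find distinct patterns $\pi_1,\dots,\pi_\ell$ on $J$ such that at least
$$n_K2^{-m-\ell(s+2)}\tag{6}$$
patterns $o$ outside $J$ satisfy $o+\pi_a\in A'$ for all $a$. By (4), these $o$ give distinct values $x=o\cdot w'$. The vectors $b_a=\psi(o+\pi_a)$ satisfy $b_a\cdot w=x+\pi_a\cdot w'$.

By (3) and the choice of $c_2$,
$$m+\ell(s+2)\le\min\{(\ell-2)\Delta_K,\ c_1N/2\}+O(1).$$
Thus (6) is more than twice the bound in (P3). So for some fixed $a\ne a'$, at least a fraction $\ell^{-2}$ of these $o$ have $\|b_a-b_{a'}\|_1\le\tau N$. By (P1), they all have the same difference $u=b_a-b_{a'}$.

The corresponding $b_a$ are distinct and are prescribed on the support of $u$. Lemma 1(ii) and (6) give $\|u\|_1=O(s)$. This proves (5) with $u'=\pi_a-\pi_{a'}$.

Now encode $w'$ as follows. Let $J$ be the first $m$ remaining indices, record a relation (5), and delete the first index in the support of $u'$. Repeat until $m-1$ indices remain, and record their values. Back-substitution recovers $w'$. Hence
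$$|\mathcal C_s|\le q^m\big(3^m(2N+1)^{O(s)}\big)^N\le2^{CsN\log N}.\qquad∎$$

**Lemma 4.** *If $\rho_K(w')\ge1-\gamma/20$ for an admissible $K$, then $w'$ is a permutation of $w$.*

*Proof.* Let $\omega(u)$ be the fraction of $b\in\Omega_K$ for which $b+u$ is binary. Fix a constant $p>0$. Suppose that at least $pn_K$ pairs $(b_1,b_2)\in\Omega_K\times\Omega$ have distinct values $b_1\cdot w$ and a common value $(b_2-b_1)\cdot w$. By (P3) with $l=2$ and by (P1), all but $o(n_K)$ of them have the same difference $u=b_2-b_1$. Therefore
$$\omega(u)\ge p-o(1).\tag{7}$$

Here $A'$ has density at least $1-\gamma/10$. Put $\omega_1=\frac{K(N-K)}{N(N-1)}\ge\gamma/2$. For $j\ne j'$, at least $(\omega_1-\gamma/5)n_K$ vectors $b'\in A'$ have $b'+e_j-e_{j'}\in A'$. Apply (7) to the images of these pairs under $\psi$. We get $w'_j-w'_{j'}=u\cdot w$, where $u\ne0$, $\sum_iu_i=0$, and $\omega(u)\ge\omega_1/2$.

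If $\|u\|_1\ge4$, then
$$\omega(u)\le\omega_1\frac{(K-1)(N-K-1)}{(N-2)(N-3)}\le\frac{\omega_1}3.$$
So $u=e_i-e_{i'}$ for some $i\ne i'$.

Write $w'_j-w'_1=w_{f(j)}-w_{g(j)}$ for $j\ge2$. Subtracting two such equations and using (P1) shows that any two pairs $(f(j),g(j))$ agree in exactly one position. Hence one of $f,g$ is constant and the other is injective. After permuting $w'$, there is a vector $z$ such that either $w'_i=z+w_i$ for all $i$, or $w'_i=z-w_i$ for all $i$.

Apply (7) to the pairs $(\psi(b'),b')$ in the first case and to $(\psi(b'),\mathbf 1-b')$ in the second. We obtain $\omega(u)>1-\gamma$, which forces $u=0$. In the first case this gives $z=0$. In the second it gives $K=N/2$, the classical reflection ambiguity [14], which admissibility excludes. ∎

**Lemma 5.** *There is a constant $C_*$ with the following property. Condition on the counts. Suppose that some rounds with admissible counts are assigned integers $1\le s_t\le S_{K_t}$, that $\sum_ts_t\ge(N+1)k$, and that the largest $s_t$ occurs at least $C_*N\log N$ times. Then whp every candidate consistent with all rounds is a permutation of $w$.*

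*Proof.* A candidate survives the assigned rounds with probability $\prod_t\rho_{K_t}(w')$. The candidates with $\rho_{K_t}\le2^{-s_t}$ for all $t$ contribute at most $q^N2^{-\sum s_t}\le1/q$ to the union bound.

For any other candidate that is not a permutation of $w$, let $\sigma$ be the least value of $-\log\rho_{K_t}$ among rounds with $\rho_{K_t}>2^{-s_t}$. Put $s=\lceil\sigma\rceil$. Lemma 4 gives $s\ge1$ and $\sigma\ge\gamma s/20$, and the candidate lies in $\mathcal C_s$. Every round with the largest $s_t$ has $\rho_{K_t}\le2^{-\sigma}$. By Lemma 3, these candidates contribute at most
$$\sum_{s\ge1}2^{(C-\gamma C_*/20)sN\log N}=o(1)$$
for large $C_*$. ∎

### C. The number of rounds

We have
$$\log n_K=\log\Pr\{K_1=K\}-K\log(1-\epsilon)-(N-K)\log\epsilon.$$
At $K=K_1$, the first term has second moment $O(\log^2N)$. The rest is a sum of independent identically distributed terms, with total mean $Nh(\epsilon)$ and variance $NV$. Therefore
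$$\Delta_{K_1}=k-Nh(\epsilon)+\sqrt{NV}\,\xi_N,$$
where $\xi_N$ is asymptotically standard normal with bounded second moment. It follows that $\mathcal I=\Omega(\sqrt N)$ and $\mathbb E(\Delta_{K_1})_+^2=O(\mathcal I^2)$. The same expansion gives the value of $\mathcal I$ used in (1).

*Upper bound.* Take $\gamma<\epsilon$ and put $\bar\Delta=k-Nh(\epsilon)+A\sqrt N$. For a large constant $A$, we have $\bar\Delta\ge\sqrt N$ and $\mathbb E(\Delta_{K_1}-\bar\Delta)_+\le\delta\mathcal I$. Assign to each admissible round
$$s_t=\big\lfloor\min\{S_{K_t},(1-\delta)\bar\Delta\}\big\rfloor.$$
The event $\Delta_{K_t}\ge\bar\Delta$ has probability bounded away from zero. So for $T\ge CN\log N$, whp the largest $s_t$ occurs at least $C_*N\log N$ times.

If $c_2N\le(1-\delta)\bar\Delta$, those rounds alone give $\sum s_t\ge(N+1)k$. Otherwise the cap $c_2N$ is inactive. Inadmissible counts and rounding reduce the mean by $o(\mathcal I)$, so Chebyshev's inequality gives $\sum s_t\ge(1-3\delta)T\mathcal I$ whp. This is at least $(N+1)k$ when $T\ge(1+4\delta)Nk/\mathcal I$.

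The observer outputs any consistent candidate. Lemma 5, followed by rescaling $\delta$, proves the upper bound.

*Lower bound.* We use the standard change-of-measure converse, as in [13]. Let $T=\lfloor(1-\delta)Nk/\mathcal I\rfloor$, which tends to infinity and is $O(N^{3/2})$. If the $Y_t$ were uniform on $\{0,\dots,NM-1\}^d$ independently of $w$, the success probability would be at most $N!/q^N$.

Let $P_w$ denote the law of one observation given $w$. The log-likelihood ratio against the uniform model is
$$\imath=\sum_t\log\big(N^dq\,P_w(Y_t\mid K_t)\big).$$
With $\Gamma=Nk-2N\log N$, the true success probability is at most $\Pr\{\imath>\Gamma\}+2^\Gamma N!/q^N$. The second term tends to zero.

Lemma 1(i) gives $\mathbb E[P_w(Y_t\mid K_t)\mid K_t]\le1/n_{K_t}+1/q$. By Markov's inequality, whp no round exceeds this bound by a factor $N^3$. Hence whp
$$\imath\le\sum_t(\Delta_{K_t})_++O(T\log N)=(1+o(1))T\mathcal I<\Gamma.\qquad∎$$

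## Appendix B: Proof of Theorem 2

Constants now depend on $\epsilon,\beta,d$.

### A. Upper bounds

The vector $N\bar w$ has integer coordinates. With $T=N^2M^2$, rounding $N$ times the time average recovers it whp. This gives the exponent $2\beta/d$.

Alternatively, fix $\alpha'\in(0,\alpha)$ and $K=N-\lfloor\alpha'N\rfloor$. For small $\gamma$, this count is admissible and $S_K=\Omega(N)$. By Lemma 5, $O(N\log N)$ rounds with this count determine all local parameters. Each round has this count with probability $2^{-ND(\alpha'\|\epsilon)+o(N)}$. Letting $\alpha'\uparrow\alpha$ gives $\limsup\frac1N\log T_{\rm loc}\le D(\alpha\|\epsilon)$.

### B. Approximate translation invariance

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For an integer $1\le\sigma\le M/N$, let $w^+$ be obtained by adding $\sigma$ to the first coordinate of every $w_i$.

**Lemma 6.** *Whp over $w$,*
$$H^2(P_w,P_{w^+})\le\frac{CN\sigma^2}{M^2}+N^C\,\mathbb E\min\{1,q/n_{K_1}\}.$$

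*Proof.* We use Fourier inversion, as [12] does for random partitioning, together with exponential tilting. For $y=(K,Y)\in\mathbb Z^{1+d}$, put $\tilde y=(K,Y/M)$, and let $r(y)$ count the $b\in\Omega_K$ with $b\cdot w=Y$. Set $x_i=(1,w_i/M)$, with coordinates numbered $0,\dots,d$, and
$$Z(\zeta)=\prod_i(1+e^{\zeta\cdot x_i})=\sum_yr(y)e^{\zeta\cdot\tilde y},\qquad G_y(\lambda)=Z(\lambda)e^{-\lambda\cdot\tilde y}.$$
Frequencies range over $\mathbb T=[-\pi,\pi]\times[-\pi M,\pi M]^d$.

*Step 1: saddle points.* For every unit vector $e$ and $\eta>0$, we have $\Pr\{|e\cdot x_i|\le\eta\}\le C\eta+1/M$. By the uniform law of large numbers for slabs [15], whp the empirical fractions are at most $C\eta+o(1)$, uniformly in $e$ and $\eta$.

Put $p_i(\lambda)=(1+e^{-\lambda\cdot x_i})^{-1}$ and $\lambda^0=(\ln\frac{1-\epsilon}\epsilon,0,\dots,0)$. The slab bound gives a constant $\Lambda>\|\lambda^0\|$ with two properties:

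- $\sum_ih(p_i(\lambda))\le k$ whenever $\|\lambda\|=\Lambda$.
- On the ball $\|\lambda\|\le\Lambda$, all eigenvalues of $\nabla^2\ln Z$ are $\Theta(N)$.

Let $\lambda_y$ minimize $G_y$ on this ball. Call $y$ *inner* if $\nabla\ln Z(\lambda_y)=\tilde y$, and *outer* otherwise. For outer $y$, we have $\|\lambda_y\|=\Lambda$ and $\lambda_y\cdot\tilde y\ge\lambda_y\cdot\nabla\ln Z(\lambda_y)$. Hence $\log G_y(\lambda_y)\le\sum_ih(p_i(\lambda_y))\le k$.

Fix a $1/N$-net $\mathcal N$ of the ball, of size $N^{O(1)}$. When $\|\tilde y\|=O(N)$, the function $\ln G_y$ is $O(N)$-Lipschitz, so
$$\frac1{G_y(\lambda_y)}\le C\sum_{\lambda\in\mathcal N}\frac1{G_y(\lambda)}.\tag{8}$$
Since $\sum_yr(y)/G_y(\lambda)=1$, it follows that
$$\sum_{y\text{ outer}}r(y)\le N^Cq.\tag{9}$$

*Step 2: a decomposition.* Let $U,U'$ be independent and uniform on $\{0,\dots,\lfloor M/N^3\rfloor-1\}^d$, and put
$$\chi(\zeta)=\mathbb E\exp\big(\zeta\cdot(0,U-U')/M\big).$$
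Write $r=f+g$, where the finitely supported real function $g$ has generating function $(1-\chi)^NZ$. For $\zeta=\lambda+\mathrm i\theta$ with $\|\lambda\|\le\Lambda$ and $\theta\in\mathbb T$, three bounds hold.

(a) $|1-\chi|\le1+O(N^{-3})$, because $\chi(\mathrm i\theta)\in[0,1]$ and $|\chi(\zeta)-\chi(\mathrm i\theta)|=O(N^{-3})$.

(b) $|1-\chi|\le1/N$ if $\|\theta\|_\infty\le N$, because the exponent in $\chi$ is then $O(N^{-2})$.

(c) $|1-(1-\chi)^N|\le CN|\chi|\le N^C\prod_{j=1}^d(1+|\theta_j|)^{-2}$, by (a) and by summing the geometric series in $\chi$.

*Step 3: the smooth part.* For inner $y$, with $\zeta=\lambda_y+\mathrm i\theta$, Fourier inversion gives
$$f(y)=\frac{G_y(\lambda_y)}{(2\pi)^{d+1}q}\int_{\mathbb T}\big(1-(1-\chi(\zeta))^N\big)\frac{Z(\zeta)}{Z(\lambda_y)}e^{-\mathrm i\theta\cdot\tilde y}\,d\theta.$$
Uniformly on the ball,
$$\frac{|Z(\lambda+\mathrm i\theta)|}{Z(\lambda)}\le\exp\Big(-c\sum_i(1-\cos\theta\cdot x_i)\Big).\tag{10}$$
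Fix a small constant $\theta_*$. For $\|\theta\|\ge\theta_*$, we have $\mathbb E\cos(\theta\cdot x_i)\le1-c$. Indeed, if some $\theta_j$ with $j\ge1$ is bounded away from zero, this follows by summing a geometric series. Otherwise $\theta\cdot x_i$ is close to $\theta_0$ and stays away from $2\pi\mathbb Z$.

The right side of (10) thus has mean at most $e^{-cN}$ in this region. By (c) and Markov's inequality, whp the region contributes $e^{-\Omega(N)}$ to the integral, simultaneously for all $y$. This remains true with an extra factor $1+|\theta_1|$, because $\log M=O(N)$.

For $\|\theta\|\le\theta_*$, the first factor of the integrand is $1+O(N^{-N})$. The rest is the characteristic function of a centred sum of bounded independent vectors with covariance $\Sigma=\nabla^2\ln Z(\lambda_y)$. It equals $\exp(-\theta^{\mathsf T}\Sigma\theta/2+O(N\|\theta\|^3))$ and has modulus at most $e^{-cN\|\theta\|^2}$. Consequently,
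$$f(y)=\Theta\Big(\frac{G_y(\lambda_y)}{qN^{(d+1)/2}}\Big).\tag{11}$$

Let $y^\pm$ be obtained by adding $\pm K\sigma$ to the first coordinate of $Y$. The integral for $f(y^\pm)-f(y)$ has the extra factor $e^{\mp\zeta_1K\sigma/M}-1=O(|\zeta_1|N\sigma/M)$. The same estimates give
$$|f(y^\pm)-f(y)|\le C\frac{N\sigma}M\big(|\lambda_{y,1}|+N^{-1/2}\big)f(y).\tag{12}$$

*Step 4: the remainder.* For fixed $\lambda\in\mathcal N$, Parseval's identity and independence of the $x_i$ show that $\mathbb E\sum_yg(y)^2/G_y(\lambda)$ is the average over $\theta\in\mathbb T$ of
$$|1-\chi(\lambda/2+\mathrm i\theta)|^{2N}\Big(1+\mathbb E\frac{\cos(\theta\cdot x_1)}{\cosh(\lambda\cdot x_1/2)}\Big)^N.$$
If $\|\theta\|_\infty\le N$, this is at most $N^{-2N}2^N$ by (b). Otherwise $|\theta_j|>N$ for some $j\ge1$. Summation by parts in that coordinate makes the inner expectation $O(1/N)$, so the expression is $O(1)$ by (a).

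By Markov's inequality, whp $\sum_{\lambda\in\mathcal N}\sum_yg(y)^2/G_y(\lambda)\le N^C$. Also $G_{y^\pm}=\Theta(G_y)$ on the ball, since $K\sigma\le M$. With (8) and (11), this gives
$$\sum_{y\text{ inner}}\frac{g(y)^2+g(y^+)^2+g(y^-)^2}{f(y)}\le N^Cq.\tag{13}$$

*Step 5: summation.* For inner $y$, compare both square roots below with $\sqrt{f(y)}$ and use (12):
$$\Big(\sqrt{r(y^\pm)}-\sqrt{r(y)}\Big)^2\le C\frac{g(y)^2+g(y^\pm)^2}{f(y)}+C\frac{N^2\sigma^2}{M^2}\Big(\lambda_{y,1}^2+\frac1N\Big)f(y).$$
Moreover, $f\le2r+g^2/f$ wherever $f>0$. Use (13) for pairs $(y,y^+)$ with an inner member and (9) for the others. For each count $K$, we obtain
$$\sum_Y\Big(\sqrt{r(y^+)}-\sqrt{r(y)}\Big)^2\le N^Cq+C\frac{N^2\sigma^2}{M^2}\sum_{Y:\ y\text{ inner}}\Big(\lambda_{y,1}^2+\frac1N\Big)r(y).$$
The left side is also at most $2n_K$, so $N^Cq$ may be replaced by $\min\{N^Cq,2n_K\}$. Multiply by $(1-\epsilon)^K\epsilon^{N-K}$ and sum over $K$. The left side becomes $H^2(P_w,P_{w^+})$.

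Finally, under $P_w$ the vector $\tilde y$ has mean $\nabla\ln Z(\lambda^0)$ and total variance $O(N)$. The Hessian bound gives $|\lambda_{y,1}|\le C\|\tilde y-\mathbb E\tilde y\|/N$ for inner $y$. Thus $\sum_{y\text{ inner}}P_w(y)\lambda_{y,1}^2=O(1/N)$, which proves the lemma. ∎

### C. Lower bound

At most $\alpha N$ erasures occur with probability at most $2^{-ND(\alpha\|\epsilon)}$. Each erasure count $m>\alpha N$ contributes at most $q\epsilon^m(1-\epsilon)^{N-m}$ to $\mathbb E\min\{1,q/n_{K_1}\}$. This is nonincreasing in $m$ because $\epsilon\le1/2$. Hence
$$\mathbb E\min\{1,q/n_{K_1}\}\le2^{-ND(\alpha\|\epsilon)+o(N)}.$$

Let $N\le T\le2^{(E(\beta)-\delta)N}$ and put $\sigma=\lfloor c'M/\sqrt{NT}\rfloor$ for a small constant $c'$. Then $\sigma\to\infty$ and $N\sigma/M\le c'$. By Lemma 6, whp
$$\mathrm{TV}(P_w^{\otimes T},P_{w^+}^{\otimes T})\le\sqrt{T\,H^2(P_w,P_{w^+})}\le Cc'+o(1).$$
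The prior laws of $w$ and $w^+$ are within total variation distance $N\sigma/M\le c'$.

We finish with Le Cam's two-point argument. Let $p$ be the probability that an estimator lies at distance less than $\sigma/2$ from $\bar w$. By the two total variation bounds, it lies at distance less than $\sigma/2$ from $\bar w+\sigma e_1$ with probability at least $p-(C+1)c'-o(1)$. These events are disjoint, so $p\le2/3$ for small $c'$.

This proves (2) and excludes exact recovery with probability $3/4$. Together with the upper bounds and $T_{\rm glob}\le T_{\rm loc}$, it proves both limits. ∎
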